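# When heat certifies a flat decision boundary: sharp, dimension-free stability of isocapacitory saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two quantities can be measured at a data point of a classifier: the error rate under Gaussian noise, and the probability that Brownian motion hits the error set. We show that together they can certify flatness. Suppose that at every noise level the error rate is at least that of a half-space at distance $d>0$, while the hitting probability exceeds the half-space value by at most $\delta$. Then the error set is within $O(\sqrt\delta)$ of a single half-space. This holds both in Gaussian measure, averaged over noise levels, and in the mean difference of the hitting times of the same Brownian path. Away from the initial and final times, pockets at a fixed depth outside this half-space are hit first with probability only $O(\delta)$. Both exponents are optimal. The error set may be any closed set, and the constants do not depend on the dimension. The theorem extends to curved models in which $d$ is replaced by a smooth function of the noise level that is positive at zero.

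## 1 Introduction and background

Georgiev, Franken and Mukherjee (2021) proposed to probe a decision boundary by releasing Brownian particles from a data point. They compare the hitting probability of the error set with its volume, and call the resulting ratio the *isocapacitory saturation*. In their experiments this ratio stays away from the hyperplane value even after defense training, which they attribute to fine-scale wiggles and pockets.

This raises the converse question. **If the measurements are nearly those of a hyperplane, is the boundary nearly a hyperplane?** A useful answer must be independent of the dimension, which is in the thousands for images. It must also account for thin sheets and cracks, which have no volume but stop Brownian paths. We give such an answer, with optimal exponents.

**Background on saturation.** Ford et al. (2019) measure flatness by the saturation of the Gaussian isoperimetric inequality. This works because half-spaces are its extremizers. The ratio of hitting probability to volume at one scale lacks this property: the model computations of Georgiev et al. show that bending a hyperplane moves the ratio in either direction. Half-spaces become extremal once the error volume is recorded at *all* noise levels, by the comparison theorem of Borell (1985). Our subject is the stability of this multiscale inequality.

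**Background on stability.** Burchard and Schmuckenschläger (2001) study exit-time comparisons and their equality cases, and Neeman (2014) proves a general form of Borell's theorem for many sets. For *two* times, dimension-free stability is due to Mossel and Neeman (2015), and Eldan (2015) obtained the sharp exponent for one set up to a logarithm. Barchiesi, Brancolini and Julin (2017) proved the sharp result for the Gaussian perimeter, which we use as an input. Carbotti et al. (2023) obtained a cubic estimate for the first Gaussian Dirichlet eigenvalue.

These stability results concern one Gaussian measure. A Brownian path from a point passes through a continuum of Gaussian measures, which become mutually singular as the dimension grows. The error set could therefore resemble a different half-space at each noise level.

**Further related work.** Comparing solutions through their level sets goes back to Talenti (1976), and symmetrization on concentric spheres to Baernstein and Taylor (1976). Sharp stability of the Euclidean Faber–Krahn inequality is due to Brasco, De Philippis and Velichkov (2015). Guerra, Machado and Ramos (2026) gave an effective proof by following the asymmetry from one level set to the next; see also Goldman, Novaga and Ruffini (2026). Our Lemma A.4 has a similar purpose in a parabolic, dimension-free setting.

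## 2 Contributions and outline

1. We prove that near-saturation of the multiscale inequality, for a smooth barrier, forces the hitting time of any closed set to be close to that of one linear feature. The rate is $\sqrt\delta$, uniformly in the dimension (Theorem 3.1(a)).
2. We show that, away from the initial and final times, pockets of fixed depth obey the stronger rate $\delta$ (Theorem 3.1(b)).
3. We deduce a flatness certificate in terms of the randomized-smoothing radius (Corollary 3.2).
4. We show that neither exponent can be improved (Proposition 3.3).

Section 3 states the results and explains the ideas. Appendix A proves the main theorem, and Appendix B treats the examples.

## 3 Main results and ideas

### 3.1 Two measurements at a data point

**Notation.** Place the data point at $0\in\mathbb R^n$ and let the **error set** $E$ be closed. Let $B$ be standard Brownian motion from $0$, and let $\gamma_s$ be the law of $B_s$. By scaling we take the running time to be $1$. Put
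$$\mu(s)=\gamma_s(E),\qquad T=\inf\{s\ge0:B_s\in E\},\qquad \psi=\mathbb P(T\le1).$$
Thus $\mu(s)$ is the error rate under noise of variance $s$, and $\psi$ is the heat received by the data point. We write $\Phi$ for the standard normal c.d.f.

**One-dimensional models.** A **barrier** is a function $b\in C^\infty[0,1]$ with $d:=b(0)>0$. For a unit vector $\omega$ define
$$H_{\omega,s}=\{x:\omega\cdot x\ge b(s)\},\qquad T_\omega=\inf\{s\in[0,1]:B_s\in H_{\omega,s}\},\qquad \Psi_b=\mathbb P(T_\omega\le1),$$
with $\inf\emptyset=\infty$. The number $\Psi_b$ depends on neither $\omega$ nor $n$. The flat case is $b\equiv d$, where $\Psi_b=2\Phi(-d)$.

### 3.2 The isocapacitory inequality and its stability

Borell's theorem, recalled in Subsection A.1, gives
$$\mu(s)\ge\Phi\big(-b(s)/\sqrt s\big)\ \text{ for all }s\in(0,1]\quad\Longrightarrow\quad\psi\ge\Psi_b. \tag{1}$$
Our main result describes the sets that nearly saturate (1). It requires no information about very small noise levels.

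**Theorem 3.1.** *Let $b$ be a barrier, $\delta\in(0,1)$, and $E\subset\mathbb R^n$ closed. Assume that*
$$\mu(s)\ge\Phi\big(-b(s)/\sqrt s\big)\quad\text{for }\ \frac{d^2}{2\log(1/\delta)}\le s\le1,\qquad\text{and}\qquad\psi\le\Psi_b+\delta.$$
*Then there is a unit vector $\omega$ with the following properties.*

*(a) With a constant depending only on $b$,*
$$\mathbb E\,\big|T\wedge1-T_\omega\wedge1\big|+\int_0^1\gamma_s(E\,\triangle\,H_{\omega,s})\,ds\le C(b)\sqrt\delta .$$

*(b) For every $\theta\in(0,1/2)$,*
$$\mathbb P\big(\theta\le T\le1-\theta,\ \ \omega\cdot B_T\le b(T)-\theta\big)\le C(b,\theta)\,\delta .$$

The first term in (a) compares two hitting times of the *same* path. It therefore controls parts of $E$ that have zero volume.

When positive, $-\sqrt s\,\Phi^{-1}(\mu(s))$ is the radius certified by randomized smoothing with variance $s$ (Cohen et al., 2019). Let $R$ be its supremum over $s\in(0,1]$.

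**Corollary 3.2.** *Let $E$ be closed and $0<R<\infty$. Then $\psi\ge2\Phi(-R)$, and some half-space $H$ at distance $R$, with hitting time $T_H$, satisfies*
$$\mathbb E|T\wedge1-T_H\wedge1|+\int_0^1\gamma_s(E\triangle H)\,ds\le C(R)\sqrt{\psi-2\Phi(-R)} .$$

*Proof.* Apply (1) and Theorem 3.1 with $b\equiv R$. If the deficit is zero, let $\delta\to0$ and pass to a convergent subsequence of directions. ∎

Georgiev et al. use relative error volumes in balls rather than Gaussian measures. A centered Gaussian $\gamma_s$ is a mixture of uniform measures on centered balls. Hence the volume hypothesis with $b\equiv d$ holds whenever these relative volumes are, for all radii, at least those of a half-space at distance $d$.

### 3.3 Model boundaries: bends, twists, wiggles and pockets

**Bends.** Every barrier is realized in high dimension. Write $x=(x_1,x')$ and consider
$$E=\big\{x_1\ge b\big(\min\{1,|x'|^2/(n-1)\}\big)-a\big\}.$$
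The process $|B'_s|^2/(n-1)$ converges to $s$ uniformly in probability. So for any $\delta$, the hypotheses of Theorem 3.1 hold once $a>0$ is small and $n$ is large.

**Twists.** Let $r\mapsto\omega(r)$ be any continuous path of unit vectors. The set $\{x:\omega(|x|)\cdot x\ge d\}$ has exactly the error rates of a half-space. Volumes alone cannot detect this twisting.

**Wiggles and pockets.** These give the extremal rates.

**Proposition 3.3.** *Let $b\equiv d$ and let $a>0$ be small.*

*(i) The set $\{x_1\ge d+a\sin x_2\}\subset\mathbb R^2$ satisfies the hypotheses with $\delta=Ca^2$. For every $\omega$, both terms in Theorem 3.1(a) are at least $ca$.*

*(ii) In $\mathbb R^3$, the union of $\{x_1\ge d\}$ and the closed ball of radius $a$ about $-e_1$ satisfies the hypotheses with $\delta=a$. For every $\omega$ satisfying (a), the probability in (b) is at least $c(d,\theta)a$.*

### 3.4 The ideas behind the proof

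We study the probability $q(x,s)$ of surviving from time $s$ to time $1$. Inverting the one-dimensional survival profile turns $q$ into a coordinate $g$, which equals $\omega\cdot x$ in the model case. The argument has three parts.

First, a small deficit forces $q$ to have almost the model distribution. The time derivative of a convex functional of $q$ is a Dirichlet energy, so this information passes to gradients. We find that $|\nabla g|\approx1$ and that the level sets of $q$ are almost isoperimetric.

Second, each level set at each time is close to a half-space with its own normal. Two approximate differential equations for barycenters, one across levels and one across time, show that these normals agree.

Third, a trace estimate shows that $q$ is small on the model hyperplane. A path that reaches this hyperplane therefore hits $E$ soon afterwards.

## Appendix A: Proof of Theorem 3.1

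### A.1 Tools and conventions

Let $W$ be one-dimensional Brownian motion, and let $\varphi_s,\Phi_s$ be the density and c.d.f. of $W_s$. For a function $f$ on $\mathbb R^n$ we write $\mathbb E[f;A]=\int_Af\,d\gamma_s$. We use two published results.

**Comparison** (Borell, 1985; Neeman, 2014). If $s_1,\dots,s_k>0$ and the Borel sets $A_i$ satisfy $\gamma_{s_i}(A_i)\le\Phi_{s_i}(c_i)$, then
$$\mathbb P(B_{s_i}\in A_i\ \forall i)\le\mathbb P(W_{s_i}<c_i\ \forall i).$$
Taking increasingly dense sets of times gives (1).

**Isoperimetric stability** (Barchiesi et al., 2017, Main Theorem, rescaled). Let $A$ be smooth with $\gamma_s(A)=\Phi_s(Y)$. Let $\nu$ be its outer normal, and let $\varsigma$ be surface measure weighted by the density of $\gamma_s$. Put $m=\int_{\partial A}\nu\,d\varsigma=-\mathbb E[x;A]/s$. Then, with an absolute constant,
$$0\le\varphi_s(Y)-|m|\le C(1+Y^2/s)\big(\varsigma(\partial A)-\varphi_s(Y)\big). \tag{2}$$

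**Reductions.** The theorem is trivial unless $\delta$ is small, and then $0\notin E$. We may also assume that $\Omega=\mathbb R^n\setminus E$ is bounded and smooth. Indeed, exhaust $\Omega$ by such sets. The volume hypothesis persists, the exit times increase to $T$, and the hitting probabilities decrease to $\psi$. Apply the smooth case with $2\delta$ and take a convergent subsequence of directions. Then (a) passes to the limit, and (b) follows by Fatou's lemma from the estimate for $\theta/2$.

**Constants.** Put
$$L=\max|b'|,\qquad \sigma=\sqrt{1-s},\qquad p=e^{-d^2/2s},\qquad s_0=d^2/\log(1/\delta).$$
Thus $p(s_0)=\sqrt\delta$, and the volume hypothesis holds on $[s_0/2,1]$. Unless stated otherwise, $s\in[s_0,1)$ and $b$ stands for $b(s)$.

Constants $c,C$ depend only on the barrier. We use a small parameter $h\le1/8$, and $C_h$ may depend on it as well. The letter $K$ denotes any function of the form $C_he^{Ch/s}$. We write $X\lesssim X'$ or $X=O(X')$ for $|X|\le KX'$. Such factors absorb negative powers of $s$.

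Only finitely many $K$ occur, and the constants $C$ in their exponents do not depend on $h$. We fix $h$, depending only on the barrier, so small that $Ch\le\min\{d^2/16,d/2\}$ throughout. Then
$$Kp\ \text{ is increasing and bounded},\qquad K\le C_h\delta^{-1/16}\ \text{ on }[s_0,1]. \tag{3}$$
For $|y-b|\le Ch$ we have
$$p\lesssim\varphi_s(y)\lesssim p,\qquad 1-\Phi_s(y)\lesssim p. \tag{4}$$
For unit vectors $e,e'$, Hölder's inequality with exponent $1/h$ gives
$$\gamma_s(A)\lesssim p\quad\Longrightarrow\quad\mathbb E\big[(1+|e\cdot x|)^2(1+|e'\cdot x|)^2;A\big]\lesssim p. \tag{5}$$

**The survival function.** Let
$$q(x,s)=\mathbb P(B_r\in\Omega\text{ for all }r\in[s,1]\mid B_s=x).$$
It is smooth on $\overline\Omega\times[0,1)$, positive in $\Omega$, and zero elsewhere. It solves $\partial_sq+\frac12\Delta q=0$ in $\Omega$. For smooth $f(x)$ and smooth $\Theta$ with $\Theta(0)=\Theta'(0)=0$, two integrations by parts give
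$$\frac d{ds}\mathbb E[f\,\Theta(q)]=\mathbb E\Big[\tfrac12f\,\Theta''(q)|\nabla q|^2+\nabla f\cdot\nabla\Theta(q)+\tfrac12\Theta(q)\Delta f\Big]. \tag{6}$$

### A.2 The one-dimensional model

Define
$$F(y,s)=\mathbb P(W<b\text{ on }[s,1]\mid W_s=y),\qquad\rho(y,s)=\mathbb P(W<b\text{ on }[0,s]\mid W_s=y).$$
Both are nonincreasing in $y$ and vanish for $y\ge b$. Identity (6) also holds for $F$ in dimension one, with $f=1$ or $f=y$. For $\ell\in[0,1)$ define $z(\ell)\le b$ by $F(z(\ell),s)=\ell$, and let $\lambda(\ell)=-F_y(z(\ell),s)$. Then $z(0)=b$ and $z'=-1/\lambda$.

**Lemma A.1.**

*(i) On $[0,1/2]$ we have $\lambda\ge c/\sigma$ and $\lambda+|\lambda'|+|\lambda''|\le C/\sigma$.*

*(ii) For $y\le y'\le b$ we have $\rho(y)-\rho(y')\ge c(y'-y)e^{-C(b-y)/s}$.*

*(iii) For all $s\in(0,1)$, $\mathbb P(T_\omega\le s)\le Cp$, and $T_\omega$ has density $\lesssim p$.*

*Proof.* (i) Couple the paths from $y$ and $y-a$ by translation, where $0<a\le\sigma$. When the upper path hits the barrier, the lower one still survives with probability at least
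$$\mathbb P(W_t+Lt<a\text{ for }t\le\sigma^2)\ge ca/\sigma.$$
Hence $-F_y\ge c(1-F)/\sigma$.

The rescaled function $\tilde F(\xi,t)=F(b(1-\sigma^2t)-\sigma\xi,\,1-\sigma^2t)$ is bounded and vanishes at $\xi=0$. For $\xi>0$ it solves
$$\tilde F_t=\tfrac12\tilde F_{\xi\xi}+\sigma b'(1-\sigma^2t)\tilde F_\xi.$$
Schauder estimates at $t=1$ give $|\partial_y^jF|\le C\sigma^{-j}$ for $j\le3$. Now use $\lambda'=F_{yy}/\lambda$ and differentiate once more.

(ii) On $[0,s]$ the barrier lies below the line $r\mapsto b(s)+L(s-r)$. The crossing formula for a Brownian bridge gives
$$1-\rho(y)\ge e^{-2(b+Ls)(b-y)/s}. \tag{7}$$
Given $W_s=y$, the process $tW_{1/t}$, $t\ge1/s$, is a Brownian motion started at $y/s$. Its barrier is $t\,b(1/t)$, whose slope is bounded and tends to $d>0$. A path started at distance $a\le1$ below this barrier, at any time $t\ge1$, thus stays below it forever with probability at least $ca$. The translation coupling yields $\rho(y-sa)-\rho(y)\ge ca(1-\rho(y))$. Sum over small steps and use (7).

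(iii) The first bound follows from the reflection principle at height $d-Ls$. By (7), $\rho(y)\le C(b-y)/s$. Hence, as $t\downarrow0$,
$$\mathbb P(s<T_\omega\le s+t)\le\frac Cs\int_0^\infty\xi\,\varphi_s(b-\xi)\,\Phi\Big(\frac{Lt-\xi}{\sqrt t}\Big)d\xi\le\frac{Ct}s\,\varphi_s(b)+o(t).$$
The law of $T_\omega$ has no atoms in $[0,1]$, so (4) gives the density bound. ∎

Suppose $\gamma_s(A)=\Phi_s(y_0)$. Apply the comparison theorem on $[s,1]$ and on $[s_0/2,s]$. Since $\mathbb P(T_\omega\le s_0/2)\le C\delta$, we obtain
$$\mathbb E[q;A]\le\int_{-\infty}^{y_0}F\varphi_s,\qquad\mathbb P(T>s,\,B_s\in A)\le\int_{-\infty}^{y_0}\rho\,\varphi_s+C\delta. \tag{8}$$

### A.3 Volumes of level sets

Let $A_\ell=\{q(\cdot,s)>\ell\}$ and define $Y(\ell)\in[-\infty,b]$ by $\gamma_s(A_\ell)=\Phi_s(Y(\ell))$. Put
$$u(\ell)=\Phi_s(z(\ell))-\Phi_s(Y(\ell)),\qquad S(\ell)=\int_\ell^1u.$$
The volume hypothesis says that $u(0)\ge0$.

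**Lemma A.2.** *We have $S\ge0$ on $[0,1]$ and $Y\ge b-Ch$ on $[0,3h]$. Moreover,*
$$\int_0^{3h}S\,d\ell\lesssim\delta/\sigma,\qquad p\int_0^{3h}(Y-z)^2\,d\ell\lesssim\delta.$$

*Proof.* We have $S(\ell)=\int(F-\ell)_+\varphi_s-\mathbb E[q-\ell;A_\ell]$, which is nonnegative by the first part of (8).

By the Markov property, $1-\psi=\int_0^1\mathbb P(T>s,B_s\in A_\ell)\,d\ell$, and the same formula holds for the model. The second part of (8) therefore gives
$$\int_0^1\int_{Y(\ell)}^{z(\ell)}\rho\,\varphi_s\,dy\,d\ell\le C\delta.$$
Set $r(\ell)=\rho(z(\ell))$ and $I(\ell)=\int_Y^z(\rho-r(\ell))\varphi_s$. The function $r$ increases from $r(0)=0$. Since $\rho$ is nonincreasing, $I\ge0$ whichever of $Y,z$ is larger. As $\int ru\,d\ell=\int S\,dr$, we get
$$\int_0^1S\,dr+\int_0^1I\,d\ell\le C\delta.$$
Lemma A.1 gives $dr\gtrsim\sigma\,d\ell$ on $[0,3h]$, which proves the bound on $S$.

Suppose $Y(3h)<z(4h)-h$. Then $Y<z-h$ on $[3h,4h]$, so $I\gtrsim p$ there. It follows that $\sqrt\delta\le p\le K\delta$, contradicting (3) for small $\delta$. Hence $Y\ge b-Ch$ on $[0,3h]$. On this interval, (4) and Lemma A.1(ii) give $I\gtrsim p(Y-z)^2$. ∎

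### A.4 From volumes to gradients

Define the boundary layer $U=\{0<q<2h\}$, and on it the coordinate $g=z(q)$. Thus $\nabla g=-\nabla q/\lambda(q)$. By Lemma A.2 and (4), $\gamma_s(U)\lesssim p$. By Sard's theorem, $A_\ell$ is smooth for almost every $\ell$. For such $\ell$ put
$$P(\ell)=\varsigma(\partial A_\ell),\qquad D(\ell)=P(\ell)-\varphi_s(Y)+p\,(Y-z)^2\ge0.$$

**Lemma A.3.** *There is a measurable $\eta(s)>0$ such that*
$$\mathbb E[(|\nabla g|-1)^2;U]+u(0)\lesssim\sigma p\eta^2,\qquad\int_0^{2h}D\,d\ell\lesssim p\eta^2, \tag{9}$$
*and $\int_{s_0}^1\sigma p\eta^2K_0^{-1}\,ds\le C_h\delta$ for some function $K_0$ of type $K$. Consequently,*
$$\int_{s_0}^1Kp\eta\,ds\le C_h\sqrt\delta,\qquad\int_{s_0}^1K\sigma p\eta^2\,ds\le C_h\delta^{15/16}. \tag{10}$$

*Proof.* Choose a smooth $\kappa\ge0$ on $[0,1]$ with $\kappa\ge1$ on $[0,2h]$ and $\kappa=0$ on $[3h,1]$. Require also $\kappa(0)=1$ and $\kappa'(0)=M$, where $M$ is a large constant. Consider the sum of three nonnegative terms
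$$\mathcal E=\mathbb E\big[\kappa(q)(|\nabla q|-\lambda(q))^2;\Omega\big]+2\int\kappa\lambda\,\big(P-\varphi_s(Y)\big)\,d\ell+\lambda(0)^2u(0).$$
Expand the square. The coarea formula cancels the term containing $P$, and the layer-cake formula gives
$$\mathcal E=\mathbb E[\kappa(q)|\nabla q|^2]-2\int\kappa\lambda\,\varphi_s(Y)+\int(\kappa\lambda^2)'\,\Phi_s(Y)+\lambda(0)^2\Phi_s(b).$$
The same expression for the model is zero, and we subtract it.

Let $\Theta''=\kappa$ with $\Theta(0)=\Theta'(0)=0$, and put
$$Q(s)=\int\Theta(F)\varphi_s-\mathbb E\,\Theta(q)=\int\kappa S\,d\ell.$$
Using (6) with $f=1$, we find
$$\mathcal E=-2Q'(s)+2\int\kappa\lambda\,\big(\varphi_s(z)-\varphi_s(Y)\big)-\int(\kappa\lambda^2)'u.$$
We have $\varphi_s(z)-\varphi_s(Y)=-zu/s+O(p(Y-z)^2)$. By Lemma A.2,
$$\mathcal E\le-2Q'+\int ku\,d\ell+K\delta/\sigma,\qquad k:=-(\kappa\lambda^2)'-2\kappa\lambda z/s.$$

Now $\int ku=k(0)S(0)+\int k'S$. Since $-b/s\le L$, Lemma A.1(i) gives $k(0)\le(C-M)\lambda(0)^2$. We fix $M$ so that this is negative. Also $|k'|\lesssim\sigma^{-2}$. Thus, for some $K_1\ge1$ of type $K$,
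$$\mathcal E\le-2Q'+K_1\delta\sigma^{-3},\qquad 0\le Q\le K_1\delta/\sigma.$$
Multiply by $\sigma^2/K_1^2$ and integrate by parts over $[s_0,1)$. Since $1/\sigma$ is integrable and $s^{-2}/K_1$ is bounded, we get
$$\int_{s_0}^1\sigma^2\mathcal E\,K_1^{-2}\,ds\le C_h\delta.$$

Take $K_0=K_1^2$ and $\eta^2=(\sigma\mathcal E+\delta)/p$. Then (9) follows from the definition of $\mathcal E$ and Lemma A.2. The first bound in (10) follows from Cauchy–Schwarz, since $\int K^2K_0\,p/\sigma\le C_h$. The second follows from (3). ∎

### A.5 One direction for all levels

Write $m(\ell)=-\mathbb E[x;A_\ell]/s$. Let $\omega_\ell$ be a unit vector with $m(\ell)=|m(\ell)|\,\omega_\ell$, taken to be $e_1$ if $m(\ell)=0$.

**Lemma A.4.** *For each $s$ there is a unit vector $\omega^s$ such that, for almost every $\ell\in(0,2h)$,*
$$m(\ell)=\varphi_s(z(\ell))\,\omega^s+O(p\eta),\qquad|\omega_\ell-\omega^s|\lesssim\eta+\sqrt{D(\ell)/p}. \tag{11}$$
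*If $\omega$ is a unit vector and $\eta+|\omega-\omega^s|\lesssim\varepsilon$, then*
$$\mathbb E[|\nabla g-\omega|^2;U]\lesssim\sigma p\varepsilon^2,\qquad\int_0^{2h}\gamma_s\big(A_\ell\triangle\{\omega\cdot x<z(\ell)\}\big)\,d\ell\lesssim p\varepsilon. \tag{12}$$

*Proof.* **Step 1: a single level.** Put $y=\omega_\ell\cdot x$ and $\Xi_\ell=A_\ell\triangle\{y<Y\}$. By (2),
$$\int_{\partial A_\ell}|\nu-\omega_\ell|^2d\varsigma=2(P-|m|)\lesssim D,\qquad\mathbb E[|y-Y|;\Xi_\ell]=s\big(\varphi_s(Y)-|m|\big)\lesssim D. \tag{13}$$
We claim that, for every unit vector $e$,
$$\mathbb E\big[(1+|e\cdot x|)(1+|y|);\Xi_\ell\big]\lesssim\sqrt{pD}. \tag{14}$$
By (4), $\gamma_s(\Xi_\ell)\lesssim p$. The part of $\Xi_\ell$ where $|y-Y|>h$ has measure $\lesssim D$. By Cauchy–Schwarz and (5), it contributes $O(\sqrt{pD})$.

On the remaining part the integrand is at most $CX$, where $X=1+|e\cdot x-(e\cdot\omega_\ell)y|$ is independent of $y$. For $a>0$, the region $|y-Y|\le aX$ contributes $O(pa)$. Its complement contributes $O(D/a)$ by (13). Optimizing in $a$ proves (14).

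**Step 2: moving between levels.** For any measurable choice of unit vectors $w_\ell$, the coarea formula gives
$$\mathbb E[|\nabla g-w_q|^2;U]=\mathbb E[(|\nabla g|-1)^2;U]+\int_0^{2h}\frac1\lambda\int_{\partial A_\ell}|\nu-w_\ell|^2\,d\varsigma\,d\ell. \tag{15}$$
For $w_\ell=\omega_\ell$ this is $\lesssim\sigma p\eta^2$.

Let $0<\ell_1<\ell_2<2h$. Then
$$s\,e\cdot\big(m(\ell_2)-m(\ell_1)\big)=\mathbb E[e\cdot x;\ \ell_1<q\le\ell_2].$$
Inserting the factor $\omega_q\cdot\nabla g$ on the right costs $O(p\eta)$, by (15) and (5). The coarea formula and the divergence theorem turn the resulting expectation into
$$\int_{\ell_1}^{\ell_2}\frac1\lambda\,\mathbb E\Big[e\cdot\omega_\ell-\frac{(e\cdot x)(\omega_\ell\cdot x)}s;A_\ell\Big]d\ell.$$
By (14), replacing $A_\ell$ by $\{y<Y\}$ changes the inner expectation by $O(\sqrt{pD})$. Its value on that half-space is $Y\varphi_s(Y)\,e\cdot\omega_\ell$.

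Furthermore, $|Y-z|\le\sqrt{D/p}$ and $\varphi_s(Y)-|m|\lesssim\min(p,D)\le\sqrt{pD}$. Since $e$ is arbitrary, we conclude that
$$m(\ell_2)-m(\ell_1)=\int_{\ell_1}^{\ell_2}\frac z{s\lambda}\,m\,d\ell+O(p\eta).$$
The function $\varphi_s(z(\ell))$ solves this equation with no error.

Choose a level $\ell_0\in(0,2h)$ with $D(\ell_0)\lesssim p\eta^2$, and set $\omega^s=\omega_{\ell_0}$. The first part of (11) holds at $\ell_0$. Gronwall's inequality extends it to $(0,2h)$, at the cost of a factor $e^{Ch/s}$. The second part follows from $m=\varphi_s(z)\omega_\ell+O(\sqrt{pD})$.

**Step 3: a fixed direction.** Since $P\lesssim p+D$ and $|\omega_\ell-\omega|\le2$, estimates (11) and (13) give
$$\int_{\partial A_\ell}|\nu-\omega|^2d\varsigma\lesssim D+p\varepsilon^2.$$
Now (15) proves the first part of (12). Translating and rotating a half-space shows that
$$\gamma_s\big(A_\ell\triangle\{\omega\cdot x<z\}\big)\le\gamma_s(\Xi_\ell)+Kp\big(|Y-z|+|\omega_\ell-\omega|\big).$$
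Integrating in $\ell$ proves the second part. ∎

### A.6 One direction for all times

**Lemma A.5.** *There are a unit vector $\omega$ and a measurable $\varepsilon(s)$ such that $\eta+|\omega-\omega^s|\lesssim\varepsilon$ and*
$$\int_{s_0}^1Kp\,\varepsilon\,ds\le C_h\sqrt\delta,\qquad\int_\theta^{1-\theta}\varepsilon^2\,ds\le C_{h,\theta}\,\delta\quad\text{if }s_0\le\theta<\tfrac12. \tag{16}$$

*Proof.* **Step 1: an equation for the direction.** Fix a nonzero, nonnegative $j\in C_c^\infty(0,2h)$. Define
$$N(s)=\int j\,m\,d\ell,\qquad\alpha(s)=\int j\,\varphi_s(z)\,d\ell,\qquad v=N/\alpha.$$
Then $p\lesssim\alpha\lesssim p$, and $v=\omega^s+O(\eta)$ by (11).

Let $J(\ell)=\int_0^\ell j$. We have $\mathbb E[xJ(q)]=-sN$ and $\mathbb E[\nabla J(q)]=-N$. Identity (6), applied to the coordinate functions, yields
$$N'=-\frac1{2s}\,\mathbb E\big[x\,(j'\lambda^2)(q)\,|\nabla g|^2\big].$$
With $|\nabla g|^2$ replaced by $1$, the right side becomes $\frac12\int(j'\lambda^2)'m\,d\ell$. The same computation for the model gives
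$$\alpha'=\tfrac12\int(j'\lambda^2)'\varphi_s(z)\,d\ell=O(p/\sigma^2).$$
Write $|\nabla g|^2-1=2(|\nabla g|-1)+(|\nabla g|-1)^2$ and use (5), (9) and (11). Since $v'=(N'-\alpha'v)/\alpha$, we obtain, for every unit vector $e$,
$$|e\cdot v'|\lesssim\frac{\eta+Z_e/p}{\sigma^2},\qquad Z_e:=\mathbb E\big[|e\cdot x|\,(|\nabla g|-1)^2;U\big]. \tag{17}$$

**Step 2: the term $Z_e$.** Apply (6) with $f=\exp(\pm e\cdot x)$ and $\Theta(q)=q^2$. This gives
$$\frac d{ds}\mathbb E[fq^2]\ge\mathbb E\big[f\big(\tfrac12|\nabla q|^2-\tfrac32\big)\big],$$
and hence $\int_0^1\mathbb E[(e\cdot x)^4|\nabla q|^2]\,ds\le C$. Now use
$$|e\cdot x|\le\delta^{-1/4}+\delta^{3/4}(e\cdot x)^4,\qquad(|\nabla g|-1)^2\le1+C|\nabla q|^2.$$
Together with (9) and (10), these give $\int_{s_0}^1Z_e\,ds\le C_h\delta^{11/16}$, uniformly in $e$.

**Step 3: integration.** By (10), some $s_*\in[\frac12,\frac34]$ has $\eta(s_*)\le C_h\sqrt\delta$. Set
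$$\omega=\omega^{s_*},\qquad\varepsilon=\eta+\min\{1,|v-\omega|\}.$$
Integrate (17) from $s_*$ to $s$, and then take the supremum over $e$. This gives
$$|v(s)-\omega|\le C_h\sqrt\delta+\Big|\int_{s_*}^s\frac{K\eta}{\sigma^2}\,dt\Big|+\frac{K(s)\,\delta^{11/16}}{\sigma(s)^2p(s)}. \tag{18}$$
On $[\theta,1-\theta]$ the right side is at most $C_{h,\theta}\sqrt\delta$. With Lemma A.3, this proves the second part of (16).

For the first part, multiply (18) by $Kp$ and integrate in $s$. For $t\le s_*$ we have $\int_{s_0}^tKp\le K(t)p(t)$ by (3). For $t\ge s_*$ we have $\int_t^1Kp\le C_h\sigma(t)^2$. By Fubini's theorem and (10), the middle term contributes at most $C_h\sqrt\delta$.

On $[s_0,1-\sqrt\delta]$ the last term contributes at most $C_h\delta^{5/8}\log(1/\delta)\le C_h\sqrt\delta$. On the remaining interval, use $\varepsilon\le\eta+1$. ∎

### A.7 Reaching the boundary

Fix this $\omega$, and write $x=y\omega+x^\perp$ with $y=\omega\cdot x$.

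**Lemma A.6.** *We have*
$$\mathbb E\big[q(b\omega+x^\perp,s)\big]\lesssim\varepsilon/\sigma,\qquad\gamma_s(E\triangle H_{\omega,s})\lesssim p\varepsilon+\sigma p\eta^2.$$

*Proof.* Let $G=b-z(\min\{q,2h\})$ and $a=b-z(2h)$. Then $G$ is Lipschitz, $0\le G\le a$, and $\nabla G=-\nabla g\,1_U$. Also $ch\sigma\le a\le Ch\sigma$.

Put $V=(G-(b-y)_+)_+$. The layer-cake formula and (12) give
$$\mathbb E\,V\le\int_0^{2h}\lambda^{-1}\,\gamma_s\big(A_\ell\setminus\{y<z\}\big)\,d\ell\lesssim\sigma p\varepsilon.$$
Where $q\ge2h$ and $y>b-a/2$, we have $V\ge a/2$. Hence
$$\gamma_s(q\ge2h,\ y>b-a/2)\lesssim p\varepsilon. \tag{19}$$
Also $\mathbb E[|\nabla g-\omega|;U]\lesssim p\varepsilon$, by (12) and Cauchy–Schwarz.

In the slab $b-a/2<y<b$, the inequality $V>0$ implies $q>0$. Therefore, almost everywhere in the slab,
$$|\partial_yV|\le|\nabla g-\omega|\,1_U+1_{\{q\ge2h\}}.$$
On each segment crossing the slab in direction $\omega$,
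$$V|_{y=b}\le\frac2a\int V\,dy+\int|\partial_yV|\,dy.$$
Average over $x^\perp$ and use (4). This yields $\mathbb E[G(b\omega+x^\perp)]\lesssim\varepsilon$. Since $q\lesssim G/\sigma$, the first claim follows.

Next, $1_U\le-\partial_yG+|\nabla g-\omega|1_U$. On $\{y>b\}$ we have $G=V$ and $-y/s\le L$. Integration by parts gives
$$\mathbb E[-\partial_yG;\,y>b]\le\varphi_s(b)\,\mathbb E[G(b\omega+x^\perp)]+L\,\mathbb EV\lesssim p\varepsilon.$$
With (19), this shows $\gamma_s(\Omega\cap H_{\omega,s})\lesssim p\varepsilon$. Finally,
$$\gamma_s(E\setminus H_{\omega,s})=\gamma_s(\Omega\cap H_{\omega,s})+u(0),$$
and (9) bounds $u(0)$. ∎

### A.8 Conclusion of the proof

Write $\tau=T_\omega$.

**Step 1: the set is not hit much later than the model.** At every point of $\Omega$,
$$1\le\frac q{2h}+C\sigma^2|\nabla q|^2+4(|\nabla g|-1)^2\,1_U.$$
Indeed, at a point of $U$ either $|\nabla g|\le\frac12$ or $|\nabla q|\ge c/\sigma$.

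On the event $s_0\le\tau<T\wedge1$, integrate this inequality along the path from $\tau$ to $T\wedge1$. The process $q(B_{s\wedge T},s\wedge T)$ is a martingale with values in $[0,1]$. Its conditional expected quadratic variation after $\tau$ is therefore at most $q(B_\tau,\tau)$. So the first two terms contribute at most $C_h(1-\tau)\,q(B_\tau,\tau)$ in conditional expectation. The third contributes at most $C_h\delta^{15/16}$ in expectation, by (9) and (10).

The process $B^\perp$ is independent of $\tau$. Lemmas A.1(iii), A.6 and A.5 thus give
$$\mathbb E(T\wedge1-\tau)_+\le\mathbb P(\tau<s_0)+\int_{s_0}^1Kp\,\sigma\varepsilon\,ds+C_h\delta^{15/16}\le C_h\sqrt\delta. \tag{20}$$

**Step 2: the set is not hit much earlier.** Let $\pi(x)=\mathbb P(T>s\mid B_s=x)$. Let $\pi^\sharp$ be the nonincreasing function on $\mathbb R$ whose law under $\varphi_s\,dy$ is that of $\pi$ under $\gamma_s$. Applying the first part of (8) to the superlevel sets of $\pi$ gives
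$$1-\psi=\mathbb E[\pi q]\le\int\pi^\sharp F\varphi_s.$$
Hence
$$\int_0^1\Big(\int_{-\infty}^{z(\ell)}(\rho-\pi^\sharp)\,\varphi_s\Big)d\ell\le\delta.$$
By the second part of (8), the inner integral is at least $-C\delta$ for every $\ell$. It is therefore at most $C\sqrt\delta$ for some $\ell\le\sqrt\delta$. For this $\ell$ we have $\int_{z(\ell)}^b\varphi_s\le C_h\sqrt\delta$. It follows that
$$\mathbb P(T\le s)\le\mathbb P(\tau\le s)+C_h\sqrt\delta. \tag{21}$$
At $s=s_0$ this gives $\mathbb P(T\le s_0)\le C_h\sqrt\delta$, so (21) extends to all $s<1$.

**Step 3: proof of (a).** We have
$$\mathbb E|T\wedge1-\tau\wedge1|=2\,\mathbb E(T\wedge1-\tau)_++\int_0^1\big(\mathbb P(T\le s)-\mathbb P(\tau\le s)\big)ds.$$
By (20) and (21), this is at most $C_h\sqrt\delta$.

For the volume term on $[s_0,1]$, integrate Lemma A.6 and use (10) and (16). For $s<s_0$, use
$$\gamma_s(E\triangle H_{\omega,s})\le\mathbb P(T\le s_0)+\mathbb P(\tau\le s_0)\le C_h\sqrt\delta.$$
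Since $h$ depends only on the barrier, (a) is proved.

**Step 4: proof of (b).** In this step constants may also depend on $h$ and $\theta$. We may assume $s_0\le\theta/2$. Fix $h'\in(0,h]$ so that $z(2h')\ge b-\theta/8$ for all $s$. For $s\in[\theta/2,1-\theta/2]$ let
$$\Pi_s=\{0<q<h',\ y\le b-\theta/2\}.$$
We claim that $\gamma_s(\Pi_s)\le C\varepsilon^2$. Choose $\ell\in(h',2h')$ with $D(\ell)\le C\eta^2$ at which (11) and (13) hold.

If $|Y-z|>\theta/8$, then $\eta\ge c$ and the claim is trivial. Otherwise $Y\ge b-\theta/4$. A point of $\Pi_s$ then either lies in $\Xi_\ell$ with $\omega_\ell\cdot x\le Y-\theta/8$, or satisfies $|(\omega_\ell-\omega)\cdot x|\ge\theta/8$. The claim follows from (13), (11) and Chebyshev's inequality.

Let $\chi(y,s)\ge0$ be a smooth bounded cutoff with bounded derivatives. Take it equal to $1$ on $\{\theta\le s\le1-\theta,\ y\le b(s)-\theta\}$ and supported in the corresponding set for $\theta/2$. Inside $\Omega$,
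$$\big|(\partial_s+\tfrac12\Delta)\big[\chi\,(h'-q)_+^3\big]\big|\le C\big(1+(|\nabla g|-1)^2\big)1_{\Pi_s}.$$
Apply Itô's formula up to time $T\wedge(1-\theta/2)$. Since $q=0$ on $E$,
$$h'^3\,\mathbb P\big(\theta\le T\le1-\theta,\ \omega\cdot B_T\le b(T)-\theta\big)\le C\int_{\theta/2}^{1-\theta/2}\varepsilon^2\,ds\le C\delta,$$
by (9) and (16). ∎

## Appendix B: Proof of Proposition 3.3

**(i) The hypotheses.** Write $B=(W,W')$ and let $a<d/2$. The function $\Phi$ is convex on the negative axis, and $\mathbb E\sin W'_s=0$. Jensen's inequality gives
$$\mu(s)=\mathbb E\,\Phi\big(-(d+a\sin W'_s)/\sqrt s\big)\ge\Phi(-d/\sqrt s).$$

Let $X=W-a\sin W'$, and put $\hat F(y,s)=2\Phi((d-y)/\sigma)-1$ for all real $y$. Itô's formula gives
$$\Psi_b-\psi=\tfrac12\,\mathbb E\int_0^{T\wedge1}\Big(a^2\cos^2(W'_s)\,\hat F_{yy}(X_s,s)+a\sin(W'_s)\,\hat F_y(X_s,s)\Big)ds.$$
We have $|\hat F_y|\le C/\sigma$ and $\sup_y\mathbb E|\hat F_{yy}(W_s+y,s)|\le C/\sigma$. So the first term is at most $Ca^2$ in absolute value.

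In the second term, replacing $X$ by $W$ costs at most $Ca^2$. So does replacing $T$ by $T_{e_1}$, because
$$\mathbb P(\{T>s\}\triangle\{T_{e_1}>s\})\le\mathbb P\big(|\max\nolimits_{[0,s]}W-d|\le a\big)\le Ca.$$
After both replacements the expectation vanishes by independence. Thus $\psi\le\Psi_b+Ca^2$.

**The lower bounds.** If $\omega$ is bounded away from $e_1$, both terms in (a) stay bounded below as $a\to0$. Otherwise $\partial H_{\omega,s}$ is the graph of an affine function of $x_2$ close to the constant $d$.

All norms on the span of $1,x_2,\sin x_2$ are equivalent. Hence the two boundaries are at least $ca$ apart over some subinterval of $[0,2\pi]$ of length $c$. This gives the lower bound for the volume term.

With probability at least $c$, the path first meets the union of the two sets before time $1/2$, at a point over this subinterval. It is then at distance at least $ca$ from the other set, whose complement satisfies a uniform interior ball condition. The mean exit time from such a ball, truncated at $1/2$, is at least $ca$. This gives the lower bound for the hitting times.

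**(ii)** The set contains the half-space, so the volume hypothesis holds. The probability of ever hitting the ball is $a$, so $\psi\le\Psi_b+a$.

Fix a small $r>0$ depending on $\theta$, and let $a\ll r$. With probability bounded below, the path survives to time $1/2$ and is then at distance between $r$ and $2r$ from $-e_1$. From there, with probability at least $ca$, it hits the ball within time $1/2-\theta$ without leaving the ball of radius $3r$ about $-e_1$.

Any $\omega$ satisfying (a) tends to $e_1$ as $a\to0$. On the event just described we therefore have $\omega\cdot B_T\le d-\theta$ for small $a$. ∎
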